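# On the limits of confidence sets of causal models in finite Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

When a population consists of $k$ unlabelled groups, each with its own mean-zero Gaussian causal mechanism, evidence against an erroneous graph can cancel between groups. We determine the worst-case extent of this cancellation for fixed $k$ and dimension, with weights and covariance eigenvalues bounded away from zero and infinity. Suppose that a partial covariance which the graph sets to zero has modulus at least $\delta$ in every group. A sample size of order $\delta^{-2k}$ then suffices to exclude the graph from a confidence set that covers any graph shared by all individuals. No set with that coverage does better in the worst case, even when $k$ is known. If edges have strength $a$ and $\delta\asymp a^c$, with $c=1$ for an omitted edge and $c=2$ for a wrong orientation, the single-population threshold $a\asymp n^{-1/(2c)}$ becomes $n^{-1/(2ck)}$. The threshold is $n^{-1/\{2(c+k-1)\}}$ when a relevant variance differs by order $a$ between every two groups. Explicit examples attain both thresholds. For $c=2$, the first uses $k+2$ variables and a different graph in each group, and the second uses four variables and a single graph.

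*Some key words:* confidence sets of models; directed acyclic graph; latent classes; local geometry; minimax lower bound; strong faithfulness.

## 1 Introduction

Observational data rarely single out one causal explanation, and a natural response is to report every directed acyclic graph that the data fail to contradict. The value of such a report depends on how readily erroneous graphs are removed from it. In a homogeneous Gaussian population with weak effects, this is a matter of local geometry (Evans, 2020). An omitted edge is detectable when effects are larger than $n^{-1/2}$, whereas a wrong orientation requires effects larger than $n^{-1/4}$.

Edgar and Battey (2026) expressed these thresholds as inclusion probabilities for a likelihood-ratio confidence set, and asked what happens when different individuals follow different mechanisms. Their theory treats two components, one having weight $O(n^{-1/2})$, and gives thresholds determined by the pairwise geometry of the models involved. Fixed weights and a third component were examined by simulation.

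We show that thresholds of that form cannot be extended to fixed weights by any procedure, and we find those that replace them. The setting is a mixture of $k$ mean-zero Gaussian distributions, with weights and eigenvalues bounded away from zero and infinity. A conditional independence implied by the postulated graph fails by at least $\delta$ in every component. The conditional variance of one of the two variables concerned differs between components by at least $s\ge0$. The confidence set is required to cover a graph whenever all individuals obey it. For fixed $k$ and dimension, the worst-case sample size needed to exclude the postulated graph is then

$$
n\asymp \delta^{-2}\max(\delta,s)^{-2(k-1)}. \tag{1}
$$

A single confidence set attains (1) without knowledge of $k$, $\delta$ or $s$.

## 2 Related literature and contributions

For one population, (1) is the familiar $\delta^{-2}$; Gao et al. (2025) relate such testing rates to structure learning. Work on causal mixtures has mainly concerned identifiability. Saeed et al. (2020) describe the conditional independencies of a mixture of directed acyclic graphs. Mazaheri et al. (2023) identify a graph shared by $k$ latent classes, for generic discrete distributions on sufficiently many variables. The configurations that determine (1) are nearly degenerate, and occur already in two variables.

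The closest quantitative results concern estimation of the components. The worst-case rate for a one-parameter mixture is $n^{-1/(4k-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Nguyen et al. (2026) treat multivariate Gaussian mixtures with unknown means and covariances. For known $k$ and covariance matrices at least $s$ apart, their minimax bound for the distribution of the covariances is $\min\{n^{-1/(4k-2)},n^{-1/2}s^{-(2k-2)}\}$. Estimating the components and then inspecting them therefore gives a guarantee at sample size $\delta^{-2}\max(\delta,s)^{-4(k-1)}$. For the structural question, (1) replaces the penalty due to mixing by its square root, and does so while allowing the rival explanation arbitrarily many components.

The contributions are the inequality behind this improvement (Proposition 5.1) and the examples showing it to be sharp (Propositions 5.2 and 6.1). Several tools are borrowed. Lemma A.1 is an interpolation argument of the kind used by Wu and Yang (2020). Moments of centred Gaussian mixtures are treated as sums of powers of quadratic forms, as by Taveira Blomenhofer et al. (2022). Identities among such powers built from roots of unity are known in algebra (Reznick, 2019), and the continuous version of (2) below is an instance of the mean value theorem of Ásgeirsson (1937).

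## 3 Some initial insights in two and three variables

Consider two equally frequent groups, both following $X\leftarrow Y\rightarrow Z$ with unit variances. Let the correlations of $Y$ with $X$ and $Z$ be $(3a,-a)$ in one group and $(a,3a)$ in the other. The correlations between $X$ and $Z$ are $-3a^2$ and $3a^2$, so the pooled covariance matrix belongs exactly to the model $X\rightarrow Y\leftarrow Z$. The pooled partial covariance of $X$ and $Z$ given $Y$ is $-2a^2$. If $a\to0$ and $na^4\to\infty$, Gaussian likelihood-ratio tests therefore retain the collider with limiting probability $1-\alpha$. They reject the graph followed by every individual with probability tending to one.

Higher moments contain information that the pooled covariance loses. Suppose that $Y_1,Y_2$ have unit variances and covariance $\pm\delta$ with equal probabilities. Writing $\mathrm i=\sqrt{-1}$,

$$
E(Y_1+\mathrm iY_2)^4=3E(\sigma_{11}-\sigma_{22}+2\mathrm i\sigma_{12})^2=-12\delta^2 .
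$$

A mixture of diagonal covariance matrices cannot make this quantity negative.

With more groups, higher moments can also cancel. Put $\psi_l=(4l+1)\pi/(2k)$ for $l=1,\ldots,k$. For small $0<\delta\le s$, compare equally weighted mixtures with covariance matrices

$$
\begin{pmatrix}1+s\cos\psi_l&\delta\sin\psi_l\\ \delta\sin\psi_l&1-(\delta^2/s)\cos\psi_l\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}1+s\cos\psi_l&0\\ 0&1+(\delta^2/s)\cos\psi_l\end{pmatrix}. \tag{2}
$$

The variables are dependent in every group of the first population and in no group of the second. Nevertheless, the two populations have the same moments of every order below $2k$, as shown in the proof of Lemma B.1.

## 4 Construction of confidence sets under mixing

For a directed acyclic graph $G$ on $d$ vertices, let $m_G$ be the set of positive definite covariance matrices of Gaussian distributions Markov to $G$. A probability measure $\mu$ on positive definite matrices gives an observable distribution $P_\mu=\int N(0,\Sigma)\,d\mu(\Sigma)$, with characteristic function

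$$
\phi_\mu(t)=\int\exp\{-q_\Sigma(t)/2\}\,d\mu(\Sigma),\qquad q_\Sigma(t)=t^{\rm T}\Sigma t .
$$

For distributions $P,Q$ with characteristic functions $\phi_P,\phi_Q$, define

$$
\rho(P,Q)^2=E|\phi_P(T)-\phi_Q(T)|^2,\qquad T\sim N(0,I_d).
$$

This is the Gaussian-kernel distance studied by Gretton et al. (2012). With $\hat P_n$ the empirical distribution of $n$ independent observations, let

$$
\mathcal M=\Bigl\{G:\ \inf_{\mu:\,\mu(m_G)=1}\rho(\hat P_n,P_\mu)\le(\alpha n)^{-1/2}\Bigr\}. \tag{3}
$$

Under any distribution $P$, the empirical characteristic function is unbiased with variance at most $1/n$, so

$$
E\rho(\hat P_n,P)^2\le 1/n. \tag{4}
$$

By Markov's inequality, $\mathrm{pr}_\mu(G\in\mathcal M)\ge1-\alpha$ for every $n$ and every $\mu$ on $m_G$. Coefficients and variances may thus vary arbitrarily between individuals. Markov equivalent graphs are retained or excluded together. The construction serves to establish attainable rates, and no claim is made about its computational cost.

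## 5 Inferential equivalence under mixing

### 5.1 Notation and definitions

The true mixing measure $\nu$ puts weight $\theta_l$ on $\Sigma_l$, for $l=1,\ldots,k$. We call it *regular* if every $\theta_l\ge1/K$ and all eigenvalues of every $\Sigma_l$ lie in $[1/K,K]$, for a fixed $K\ge\max(k,4)$. Positive constants $C$, $\kappa$ and $s_0$ depend only on $d$, $k$ and $K$, and $C$ may change from line to line.

The partial covariance of variables $u,v$ given a set $S$ is

$$
\sigma_{uv.S}=\sigma_{uv}-\Sigma_{uS}\Sigma_{SS}^{-1}\Sigma_{Sv}.
$$

It vanishes on $m_G$ whenever $S$ d-separates $u$ and $v$ in $G$. A superscript $(l)$ indicates evaluation at $\Sigma_l$.

**Definition 5.1.** Let $0<\delta\le1$ and $s\ge0$. The measure $\nu$ is *$(\delta,s)$-incompatible* with $G$ if there are vertices $u,v$, d-separated in $G$ by some $S$, such that

$$
|\sigma^{(l)}_{uv.S}|\ge\delta\quad\text{for all }l,\qquad
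|\sigma^{(l)}_{uu.S}-\sigma^{(j)}_{uu.S}|\ge s\quad\text{for all }j\ne l .
$$

The components may come from different graphs. When $s=0$, no separation between them is assumed.

### 5.2 Properties of the confidence set and their optimality

**Proposition 5.1.** Let $\nu$ be regular and $(\delta,s)$-incompatible with $G$, and put $\Delta=\delta\max(\delta,s)^{k-1}$. For every probability measure $\mu$ on $m_G$,

$$
\rho(P_\nu,P_\mu)\ge\Delta/C .
$$

Consequently, $\mathrm{pr}_\nu(G\in\mathcal M)\le C/(\alpha n\Delta^2)$.

The proof first reduces the problem to two variables by conditioning on $Y_S=0$. Moments that are odd in one variable then force the true variances to occur in near-coincident groups, so that a monic polynomial of degree at most $k/2$ nearly vanishes at all of them. Finally, the positivity constraint of §3 limits how small such a polynomial can be. The moments used in the last two steps have degree at most $k$ in the covariance matrix, which is the source of the exponent.

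**Proposition 5.2.** Let $G$ have a pair of non-adjacent vertices, and let $0<\delta\le s\le s_0$. There are regular measures $\nu,\mu$, each with $k$ equally weighted components, such that $\mu(m_G)=1$, $\nu$ is $(\kappa\delta,\kappa s)$-incompatible with $G$, and every data-dependent set of graphs $\mathcal M'$ satisfies

$$
\mathrm{pr}_\nu(G\in\mathcal M')\ge\mathrm{pr}_\mu(G\in\mathcal M')-Cn^{1/2}\delta s^{k-1}. \tag{5}
$$

The example with $s=\delta$ also serves for smaller $s$, so the two propositions establish (1). The lower bound needs coverage only for equally weighted $k$-component populations sharing $G$. It therefore holds when $k$ and the weights are known. It also applies to any set that meets the stronger aim of covering the graph of each component.

A consequence for graph recovery uses a covariance version of strong faithfulness (Zhang and Spirtes, 2003), imposed within groups.

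**Corollary 5.1.** Let $d\ge2$ and let $\nu$ be regular with all components in $m_{G_0}$. Suppose that $|\sigma^{(l)}_{uv.S}|\ge\delta$ for every $l$ whenever $S$ does not d-separate $u,v$ in $G_0$, where $0<\delta\le1$. With probability at least $1-\alpha-C/(\alpha n\delta^{2k})$, the graphs in $\mathcal M$ with fewest edges form the Markov equivalence class of $G_0$. If $n\delta^{2k}\to0$, no estimator of that class is uniformly consistent over such populations and graphs.

## 6 Mixtures of causal models with weak signals

Say that $\Sigma\in m_{G_0}$, with eigenvalues in $[1/K,K]$, has *signal strength* $a$ if every edge coefficient has modulus of exact order $a$. As $a\to0$, adjacent variables have covariance of exact order $a$, and other pairs have covariance $O(a^2)$. Moreover,

$$
\sigma_{uv.S}=\sigma_{uv}-\sum_{j\in S}\sigma_{uj}\sigma_{jv}/\sigma_{jj}+O(a^3). \tag{6}
$$

Let $S$ separate $u,v$ in a postulated graph $G_1$. If $u,v$ are adjacent in $G_0$, then $|\sigma_{uv.S}|\asymp a$. If instead the graphs have the same skeleton, subtract from (6) its counterpart for a separating set in $G_0$. This leaves

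$$
\sigma_{uv.S}=\sum_j\pm\,\sigma_{uj}\sigma_{jv}/\sigma_{jj}+O(a^3),
$$

the sum being over common neighbours that are colliders between $u$ and $v$ in just one graph. A non-empty sum has exact order $a^2$ unless its terms cancel. We therefore take $\delta\asymp a^c$, where $c\in\{1,2\}$ corresponds to the order of near-equivalence of Evans (2020).

Proposition 5.2 does not by itself settle this regime, since a partial covariance of order $a^2$ must now be produced by edges that all have strength $a$. The following examples meet that requirement in both the true and the rival population.

**Proposition 6.1.** Let $a,s\le s_0$. The conclusions of Proposition 5.2 hold with $G=G_1$ and $\delta=a^c$, and with every component of $\nu$ and $\mu$ having signal strength $a$, in each of the following settings.

(i) Here $c=1$ and $s\ge a$. The true components share any prescribed graph $G_0$ with at least one edge, and $G_1$ is obtained by deleting a suitable edge.

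(ii) Here $c=2$, $s\ge a^2$ and $d=k+2$. The graph $G_1$ imposes only $Y_1\perp Y_2$, and the graph of true component $l$ imposes only $Y_1\perp Y_2\mid Y_{l+2}$.

(iii) Here $c=2$, $s\ge a$ and $d=4$. The graph $G_1$ imposes only $Y_1\perp Y_2$, and the true components share a graph imposing only $Y_1\perp Y_2\mid(Y_3,Y_4)$.

In (ii) and (iii), all the graphs have the same skeleton, which lacks only the edge between 1 and 2.

**Corollary 6.1.** Let $a=a_n\to0$, and consider regular populations that are $(\kappa a^c,\kappa s)$-incompatible with $G_1$. Define $a_n^*$ as follows.

| Guaranteed spacing of variances | $c=1$ | $c=2$ |
|---|---|---|
| $s=0$ | $n^{-1/(2k)}$ | $n^{-1/(4k)}$ |
| $s=a$ | $n^{-1/(2k)}$ | $n^{-1/(2k+2)}$ |
| $s=s_0$ | $n^{-1/2}$ | $n^{-1/4}$ |

If $a_n/a_n^*\to\infty$, then $\mathcal M$ excludes $G_1$ with probability tending to one, uniformly over these populations. If $a_n/a_n^*\to0$, Proposition 6.1 supplies a graph $G_1$ and such populations, of signal strength $a_n$, under which every set with the coverage property of §4 retains $G_1$ with probability at least $1-\alpha-o(1)$.

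The $k+1$ models in (ii) are pairwise 2-near-equivalent, because they share a skeleton (Evans, 2020, Theorem 4.2). Yet the mixture can lie within $O(a^{2k})$ of a population obeying $G_1$. Pairwise orders of contact therefore do not determine the threshold. Example (iii) shows that the threshold deteriorates with $k$ even when everyone follows the same graph.

## 7 Concluding discussion

For two groups, the worst-case threshold for excluding a wrong orientation moves from $n^{-1/4}$ to $n^{-1/8}$. It is $n^{-1/6}$ if the relevant variances differ by the size of the signal, and returns to $n^{-1/4}$ if they differ by a fixed amount. Pronounced heterogeneity can thus be less damaging than slight heterogeneity.

Three questions are not settled here. First, the example attaining $n^{-1/(4k)}$ uses different graphs and $k+2$ variables. For a common true graph and no spacing assumption, our results only place the worst-case threshold between $n^{-1/(2k+2)}$ and $n^{-1/(4k)}$. Secondly, Definition 5.1 requires every component to violate the same conditional independence. Thirdly, (3) covers graphs shared by the whole population. A set covering each component's graph is subject to our lower bounds, but we have not shown that it can attain them.

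## Appendix A. Proofs for Section 5

### A.1 Preliminary lemmas

**Lemma A.1.** Let $\pi,\pi_0$ be finite positive measures on a compact interval $I$, with $\pi_0$ supported on at most $k$ points. If their moments of orders $0,\ldots,2k$ differ by at most $\eta$, then, for smooth $F$,

$$
\Bigl|\int F\,d(\pi-\pi_0)\Bigr|\le C_{k,I}\,\eta\max_{r\le2k}\sup_I|F^{(r)}| .
$$

*Proof.* Normalise the maximum to one. Choose distinct $\xi_1,\ldots,\xi_k\in I$ including the support of $\pi_0$. Let $Q$, of degree at most $2k-1$, match $F$ and $F'$ at these points. The coefficients of $Q$ in Newton's form are divided differences of $F$, and so are bounded irrespective of the spacing of the points. Hence $|\int Q\,d(\pi-\pi_0)|\le C\eta$.

The interpolation remainder satisfies $|F-Q|\le W$, where $W(\xi)=\prod_l(\xi-\xi_l)^2$. Since $W$ vanishes on the support of $\pi_0$,

$$
\Bigl|\int(F-Q)\,d(\pi-\pi_0)\Bigr|\le\int W\,d\pi=\int W\,d(\pi-\pi_0)\le C\eta .\qquad\square
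$$

**Lemma A.2.** Let $\nu$ be regular, let $\mu$ be any probability measure on positive definite matrices, and put $\rho=\rho(P_\nu,P_\mu)$. Let $\mu'$ be the restriction of $\mu$ to matrices with eigenvalues in $I=[1/(8K),8K]$. Write $\Gamma$ for the conditional covariance matrix of variables $u,v$ given $S$. For $0\le r\le k$, all coefficients of the polynomial

$$
\tau\mapsto\int(\tau^{\rm T}\Gamma\tau)^r\det(\Sigma_{SS})^{-1/2}\,d(\nu-\mu')
$$

have modulus at most $C\rho$. For empty $S$, the determinant is one.

*Proof.* Let $F$ be smooth with compact support in $(0,\infty)$. For $1\le|t|\le2$, put $\omega=t/|t|$ and $\xi=\exp\{-q_\Sigma(t)/2\}$. Then $F\{q_\Sigma(\omega)\}$ is a smooth function of $\xi\in[0,1]$, with derivatives bounded uniformly in $t$. The $r$th moment of $\xi$ under $\mu$ is $\phi_\mu(r^{1/2}t)$. Lemma A.1 gives

$$
\Bigl|\int F\{q_\Sigma(\omega)\}\,d(\nu-\mu)\Bigr|\le C_F\sum_{r=1}^{2k}|\phi_\nu(r^{1/2}t)-\phi_\mu(r^{1/2}t)| .
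$$

Integrating over $1\le|t|\le2$ and using the Cauchy–Schwarz inequality,

$$
\int_{|\omega|=1}\Bigl|\int F\{q_\Sigma(\omega)\}\,d(\nu-\mu)\Bigr|\,d\omega\le C_F\,\rho . \tag{7}
$$

First choose $0\le F\le1$, equal to one on $[1/K,K]$ and zero outside $(1/(2K),2K)$. Then (7) reads $\iint[1-F\{q_\Sigma(\omega)\}]\,d\omega\,d\mu\le C\rho$. If the largest eigenvalue of $\Sigma$ exceeds $8K$, then $q_\Sigma\ge2K$ on a spherical cap of fixed size. If it does not, but the smallest is below $1/(8K)$, then $q_\Sigma\le1/(2K)$ on a cap of fixed size. Thus $\mu-\mu'$ has mass at most $C\rho$.

Next choose $F(\xi)=\xi^r$ on $I$, for $0\le r\le2k$. The polynomial $\int q_\Sigma(\omega)^r\,d(\nu-\mu')$ has $L^1$ norm at most $C\rho$ on the sphere. By equivalence of norms in finite dimensions, its supremum there is at most $C\rho$. Lemma A.1 on $I$, applied to $F(\xi)=\exp(-|t|^2\xi/2)$, now shows that for every $t\in\mathbb R^d$,

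$$
\Bigl|\int\exp\{-q_\Sigma(t)/2\}\,d(\nu-\mu')\Bigr|\le C\rho\,(1+|t|)^{4k}\exp\{-|t|^2/(16K)\}.
$$

Set $(t_u,t_v)=\tau$, set the coordinates outside $S\cup\{u,v\}$ to zero, and integrate over $t_S$. Completing the square gives

$$
\Bigl|\int\exp(-\tau^{\rm T}\Gamma\tau/2)\det(\Sigma_{SS})^{-1/2}\,d(\nu-\mu')\Bigr|\le C\rho\qquad(\tau\in\mathbb R^2).
$$

For unit $\tau$, this bounds the differences of all moments of $\xi=\exp(-\tau^{\rm T}\Gamma\tau/2)\in[e^{-4K},1]$ under the two weighted measures. Apply Lemma A.1 with $F(\xi)=(-2\log\xi)^r$. The homogeneous polynomial in the statement is then at most $C\rho$ on the unit circle, which bounds its coefficients. $\square$

Suppose now that $\mu(m_G)=1$ and that $u,v,S$ are as in Definition 5.1. Write

$$
x_l=\sigma^{(l)}_{uu.S},\qquad y_l=\sigma^{(l)}_{vv.S},\qquad w_l=\sigma^{(l)}_{uv.S},\qquad p_l=\theta_l\det(\Sigma^{(l)}_{SS})^{-1/2}.
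$$

These quantities are bounded, $p_l\ge1/C$, and $|w_l|\ge\delta$. Under $\mu'$, the matrix $\Gamma$ is diagonal. Let $R$ be the largest of $\delta$, the range of the $x_l$ and the range of the $y_l$. Put $h_l=\delta|w_l|/R$, so that $\delta^2/R\le h_l\le C$.

For a real polynomial $f$, let $\|f\|$ be the largest modulus of its coefficients, and define

$$
B(f)=\max_l|f(x_l)|+\rho^{1/2}\|f\|,\qquad M(f)=\max_{l,\ r\ge1}h_l^r|f^{(r)}(x_l)|/r! .
$$

The next lemma says that a polynomial of low degree cannot be small at all the $x_l$ unless its derivatives there are also small.

**Lemma A.3.** If $\deg f\le k/2$, then $M(f)\le CB(f)$.

*Proof.* We use induction on the degree, the result being trivial for constants. Write $B=B(f)$ and $M=M(f)$. Let $0<\varepsilon\le1$; the constants below do not depend on $\varepsilon$. Put $\gamma=\varepsilon\delta/R\le1$ and

$$
z_l=x_l-\gamma^2(y_l-y_1)+2\mathrm i\gamma w_l .
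$$

This is the value at component $l$ of $z=\tau^{\rm T}\Gamma\tau+\gamma^2y_1$, where $\tau=(1,\mathrm i\gamma)^{\rm T}$. Under $\mu'$, $z$ is real, so $f(z)^2\ge0$. Lemma A.2 bounds coefficients and therefore applies at complex $\tau$. Applying it to $f(z)^2$ and taking real parts gives

$$
\sum_lp_l\{\operatorname{Im}f(z_l)\}^2\le\sum_lp_l\{\operatorname{Re}f(z_l)\}^2+C\rho\|f\|^2 . \tag{8}
$$

The imaginary part of $z_l-x_l$ is $\pm2\varepsilon h_l$, and its real part has modulus at most $\varepsilon^2\delta^2/R\le\varepsilon^2h_l$. Taylor's formula gives

$$
f(z_l)=f(x_l)\pm2\mathrm i\varepsilon h_lf'(x_l)+O(\varepsilon^2M).
$$

Substitution in (8) yields

$$
\varepsilon\max_lh_l|f'(x_l)|\le C(B+\varepsilon^2M). \tag{9}
$$

Fix $l$ and let $\tilde f(x)=\{f(x)-f(x_l)\}/(x-x_l)$. If $|x_j-x_l|\ge\varepsilon h_l$, then $\varepsilon h_l|\tilde f(x_j)|\le2B$. Otherwise, expansion about $x_l$ gives

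$$
\varepsilon h_l|\tilde f(x_j)|\le\varepsilon h_l|f'(x_l)|+C\varepsilon^2M .
$$

Also $\|\tilde f\|\le C\|f\|$ and $h_l\le C$. Together with (9), these bounds show that

$$
\varepsilon h_lB(\tilde f)\le C(B+\varepsilon^2M).
$$

The Taylor coefficient of $f$ at $x_l$ of order $r\ge1$ is that of $\tilde f$ of order $r-1$. By the induction hypothesis for $\tilde f$,

$$
h_l^r|f^{(r)}(x_l)|/r!\le h_l\max\{B(\tilde f),M(\tilde f)\}\le Ch_lB(\tilde f)\le C(B/\varepsilon+\varepsilon M).
$$

Maximise over $l$ and $r$, and choose $\varepsilon$ to be a constant with $C\varepsilon\le1/2$. $\square$

**Lemma A.4.** Let $x_1,\ldots,x_k$ be any real numbers, let $\delta>0$, and put $\Pi_l=\prod_{j\ne l}|x_l-x_j|$. There is a monic polynomial $g$, of degree $D\le k/2$ and with roots among the $x_j$, such that

$$
g(x_l)^2\le2^k\delta^{2D-k+1}\Pi_l\qquad(l=1,\ldots,k).
$$

*Proof.* Rescale so that $\delta=1$, and order the points increasingly. We take $g(x)=\prod_{j\in J}(x-x_j)$ for a suitable set $J$. For $l\notin J$, put $d_j=|x_j-x_l|$, so that $g(x_l)^2=\prod_{j\in J}d_j^2$. Call the index $j\pm1$ on the side away from $l$ the outer neighbour of $j$. Its point is at distance at least $d_j$ from $x_l$.

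If $k$ is odd, let $J$ consist of the even indices. The members of $J$ and their outer neighbours list each index other than $l$ once. Hence $g(x_l)^2\le\Pi_l$.

If $k$ is even and $x_{2r}-x_{2r-1}>1$ for some $r$, take

$$
J=\{2,4,\ldots,2r-2\}\cup\{2r+1,2r+3,\ldots,k-1\}.
$$

The same list now omits one further index, namely whichever of $2r-1$ and $2r$ lies across the gap from $l$. Its distance exceeds one, so again $g(x_l)^2\le\Pi_l$.

In the remaining case, $k$ is even and $x_{2r}-x_{2r-1}\le1$ for all $r$. Let $J$ consist of the even indices. For odd $l$, let $j_0\ge l$ be the largest odd index with $d_{j_0}\le1$. Bound one of the two factors $d_j$, for each even $j$, as follows. For $j<j_0$, use the distance of its outer neighbour. For $j=j_0+1$, use $d_j\le2$. For $j>j_0+1$, use $d_j\le d_{j-1}+1\le2d_{j-1}$. Each odd index other than $l$ is used once, so $g(x_l)^2\le2^k\Pi_l$. $\square$

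### A.2 Proofs of main results

*Proof of Proposition 5.1.* Take the coefficient of $\tau_1^{2r-1}\tau_2$ in Lemma A.2. The measure $\mu'$ contributes nothing, so

$$
\Bigl|\sum_lp_lw_lx_l^{r-1}\Bigr|\le C\rho\qquad(1\le r\le k).
$$

Combining these inequalities with the bounded coefficients of $\prod_{j\ne l}(x-x_j)$ gives

$$
\delta\,\Pi_l\le|w_l|\,\Pi_l\le C\rho\qquad(l=1,\ldots,k). \tag{10}
$$

Thus $\delta s^{k-1}\le C\rho$.

It remains to prove $\delta^k\le C\rho$. The spacing assumption is not used for this, and (10) and Lemma A.3 hold with $u,v$ interchanged. We may therefore suppose that the range of the $x_l$ is at least that of the $y_l$. Take $g$ from Lemma A.4. Since $\|g\|\le C$, $\delta\le1$ and $2D\le k$, inequality (10) gives

$$
B(g)^2\le C\delta^{2D-k}\rho . \tag{11}
$$

By Lemma A.3 and $h_l\ge\delta^2/R$,

$$
|g^{(r)}(x_l)|\le C(R/\delta^2)^rB(g)\qquad(0\le r\le D). \tag{12}
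$$

If $R=\delta$, taking $r=D$ gives $\delta^D\le CB(g)$. If $R>\delta$, there are indices with $x_j=x_l+R$. The polynomial $\xi\mapsto g(x_l+R\xi)$ has leading coefficient $R^D$. A polynomial of degree at most $D$ is determined linearly by its derivatives of orders $0,\ldots,\lfloor D/2\rfloor$ at 0 and 1. Hence, by (12),

$$
R^D\le C\sum_{r\le D/2}(R/\delta)^{2r}B(g)\le C(R/\delta)^DB(g).
$$

Again $\delta^D\le CB(g)$. Squaring and using (11) proves $\delta^k\le C\rho$.

For the probability bound, write $\eta=\Delta/C$ for the lower bound just obtained. If $\eta\ge2(\alpha n)^{-1/2}$, retention of $G$ implies $\rho(\hat P_n,P_\nu)\ge\eta/2$, which by (4) has probability at most $4/(n\eta^2)$. Otherwise $4/(\alpha n\eta^2)>1$, and the assertion is trivial. $\square$

*Proof of Proposition 5.2.* Label a non-adjacent pair 1 and 2; some set $S$ d-separates them. Give $(Y_1,Y_2)$ the first covariance matrices in (2) under $\nu$ and the second under $\mu$. Let the other variables be independent standard normal. Diagonal matrices belong to $m_G$, and both measures are regular for small $s_0$.

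No $\sin\psi_l$ vanishes, because $4l+1$ is not a multiple of $2k$. The $\cos\psi_l$ are distinct, because the $\psi_l$ are distinct modulo $2\pi$ and $\psi_l+\psi_j=(2l+2j+1)\pi/k$ is never a multiple of $2\pi$. Conditioning on $Y_S$ has no effect, so $\nu$ is $(\kappa\delta,\kappa s)$-incompatible with $G$. The matrices are those of Lemma B.1 below, with $\Sigma_0=I_d$, $b=\delta/s$ and $\lambda=\zeta$. That lemma gives (5). $\square$

*Proof of Corollary 5.1.* If $G$ has a d-separation of two vertices that fails in $G_0$, then $\nu$ is $(\delta,0)$-incompatible with $G$. By coverage, Proposition 5.1 and a union bound, $G_0$ is retained and all such $G$ are excluded with the stated probability.

Every surviving graph then contains each adjacency of $G_0$. If it has no others, its separating sets are also separating sets in $G_0$, and so give the same unshielded colliders. Graphs with the same skeleton and unshielded colliders are Markov equivalent (Verma and Pearl, 1990). Conversely, all graphs equivalent to $G_0$ are retained with it.

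For the last assertion, use the populations in the preceding proof, with both parameters in (2) equal to $\delta/\kappa$. They satisfy the hypotheses for a one-edge graph and the empty graph respectively. The total variation distance between the two samples is $O(n^{1/2}\delta^k)$, which tends to zero. $\square$

## Appendix B. Proofs for Section 6

**Lemma B.1.** Let $\Sigma_0$ have eigenvalues in $[1/2,2]$. Let $\lambda(t)$ be a complex linear form with coefficients of modulus at most two, and put $\zeta(t)=t_1-\mathrm ibt_2$, where $0\le b\le1$. Define real symmetric matrices by

$$
q_{\Sigma_l}=q_{\Sigma_0}+s\operatorname{Re}(e^{\mathrm i\psi_l}\lambda\zeta),\qquad
q_{\Sigma'_l}=q_{\Sigma_0}+s\operatorname{Re}(e^{\mathrm i\psi_l}\lambda\bar\zeta).
$$

Let $\nu$ and $\mu$ be uniform on these two families. For $0\le s\le s_0$, both are regular, and the total variation distance between samples of size $n$ from $P_\nu$ and $P_\mu$ is at most $Cn^{1/2}bs^k$.

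*Proof.* Choose $s_0$ so that all the matrices lie between $3\Sigma_0/4$ and $5\Sigma_0/4$. For complex $Z$ and $r<k$,

$$
\frac1k\sum_l\{\operatorname{Re}(e^{\mathrm i\psi_l}Z)\}^r
=2^{-r}\sum_{j=0}^r\binom rjZ^j\bar Z^{r-j}\,\frac1k\sum_le^{\mathrm i(2j-r)\psi_l}.
$$

Only a term with $2j=r$ survives, so the average depends on $Z$ only through $|Z|$. For real $t$, $|\lambda\zeta|=|\lambda\bar\zeta|$. The two averages of $q_\Sigma(t)^r$ therefore agree for $r<k$, as do the derivatives of $\phi_\nu$ and $\phi_\mu$ in $s$, at $s=0$, of every order below $k$.

Hold $\lambda$ and $\Sigma_0$ fixed, and let $H(s,b;y)$ be the difference of the mixture densities. Fourier inversion gives $\partial_s^rH(0,b;y)=0$ for $r<k$ and all $b$. Also $H(s,0;y)=0$, since $\zeta$ is real when $b=0$. With $Q=y^{\rm T}\Sigma_0^{-1}y$, Taylor's formula gives

$$
|H(s,b;y)|\le bs^k\sup|\partial_b\partial_s^kH|\le Cbs^k(1+|y|)^{2k+2}e^{-2Q/5}.
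$$

Here the supremum is over $[0,s]\times[0,b]$, and we have used that a covariance derivative of order $k+1$ multiplies a Gaussian density by a polynomial of degree $2k+2$ with bounded coefficients.

The density of $P_\mu$ is at least $e^{-2Q/3}/C$. Since $4/5>2/3$, the chi-squared divergence of $P_\nu$ from $P_\mu$ is at most $Cb^2s^{2k}$. This bounds the Kullback–Leibler divergence. Additivity over observations and Pinsker's inequality complete the proof. $\square$

*Proof of Proposition 6.1.* In each case, $G_1$ will imply $Y_1\perp Y_2$, while the true components will have

$$
\sigma_{12}^{(l)}=a^c\sin\psi_l,\qquad\sigma_{11}^{(l)}=1+s\cos\psi_l .
$$

Incompatibility follows as in the proof of Proposition 5.2. Lemma B.1 with $b=a^c/s$ gives (5), and a common invertible linear transformation preserves that bound. It remains to specify the populations and check their graphs and edge strengths.

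(i) Label as 2 the first vertex with a parent in some topological ordering of $G_0$, and label one of its parents 1. All parents of 2 are sources. Delete $1\to2$ to obtain $G_1$, in which the ancestral sets of 1 and 2 are disjoint.

Generate $Y$ from the structural equations of $G_1$, with every coefficient equal to $a$. Give the first two errors the covariance matrices (2) with $\delta=a$, and let the others be independent standard normal. The resulting linear map is $I_d+O(a)$, so regularity is preserved. Under $\mu$ the errors are independent within each component, and the graph is $G_1$. Under $\nu$, regression of the second error on the first, which is $Y_1$, restores the edge $1\to2$ with coefficient $a\sin\psi_l/(1+s\cos\psi_l)$. The graph is then $G_0$.

(ii) Take $\lambda=\zeta$. Let $\Sigma_0$ have unit diagonal, zero in position $(1,2)$, $a\sin\psi_j$ in position $(2,j+2)$ for $j=1,\ldots,k$, and $a$ in all other positions above the diagonal. Only the leading $2\times2$ block varies between components, and it is given by (2) with $\delta=a^2$. Thus every $\Sigma'_l$ has $\sigma_{12}=0$. In $\Sigma_l$,

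$$
\sigma_{12}=a^2\sin\psi_l=\sigma_{1,l+2}\,\sigma_{2,l+2}/\sigma_{l+2,l+2},
$$

so $Y_1\perp Y_2\mid Y_{l+2}$.

Orient the common skeleton by an ordering that begins $1,2$ for $G_1$, and $l+2,1,2$ for true component $l$. All off-diagonal entries are $O(a)$, so the coefficient of an edge $u\to v$ is $\sigma_{uv}/\sigma_{uu}+O(a^2)$. This has exact order $a$ for every edge.

(iii) Let $\Sigma_0$ be the identity, except for $a$ in positions $(2,4)$ and $(4,2)$. Take

$$
\lambda=\zeta+2(a/s)(t_3-\mathrm it_4).
$$

Since $\lambda\bar\zeta$ has no term in $t_1t_2$, every $\Sigma'_l$ has $\sigma_{12}=0$. In $\Sigma_l$, the covariance matrix of $(Y_3,Y_4)$ is the identity, and

$$
(\sigma_{13},\sigma_{14})=a(\cos\psi_l,\sin\psi_l),\qquad
(\sigma_{23},\sigma_{24})=(0,a)+ab(\sin\psi_l,-\cos\psi_l).
$$

The inner product of these vectors is $a^2\sin\psi_l=\sigma_{12}$. Hence $Y_1\perp Y_2\mid(Y_3,Y_4)$ holds exactly. The same expressions give these two vectors in $\Sigma'_l$, with $b$ replaced by $-b$.

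To make every edge of order $a$, rotate $(Y_3,Y_4)$ through one radian, and then add $a$ times the new $Y_3$ to the new $Y_4$. Both independence statements and regularity are preserved. As $b\le a$, every component of either population now has $\sigma_{34}=a$ and

$$
(\sigma_{13},\sigma_{14})=a\{\cos(\psi_l+1),\sin(\psi_l+1)\}+O(a^2),\qquad
(\sigma_{23},\sigma_{24})=a(-\sin1,\cos1)+O(a^2).
$$

No leading coefficient vanishes, since $\psi_l$ is a rational multiple of $\pi$ and 1 is not. Use the orderings $3,4,1,2$ for the true graph and $1,2,3,4$ for $G_1$. The edge strengths follow as in (ii). $\square$

*Proof of Corollary 6.1.* Each entry of the table is the order of $a$ at which $n^{1/2}a^c\max(a^c,s)^{k-1}\asymp1$, so the first assertion follows from Proposition 5.1. For the second, apply Proposition 6.1 with spacing $\max(a^c,s)$. Use (i) when $c=1$, (ii) when $c=2$ and $s=0$, and (iii) in the remaining cases. $\square$
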